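# Four Examples in Order of Arrival Beat Any Sublinear Unordered Example Memory

Claude

*Autonomous unpublished manuscript*

An incremental learner computes each hypothesis from its previous hypothesis, the current datum, and a store of earlier examples. Case, Jain, Lange, and Zeugmann (1999) asked whether such a learner, identifying languages in the limit from positive data, gains power if it also knows the order in which its stored examples arrived. We show that it does, and that the gain can be as large as possible. There is an indexed family of infinite languages that is learnable with a list of four examples kept in order of arrival, while every learner whose store is a set must, in the worst case, keep all but a constant number of the first $n$ data. The bound holds for noncomputable learners and for any fixed number of anomalies. More generally, for every $b$ there is a family learnable with a list of $4b$ examples on which a set learner with at most $b$ final hypotheses needs $n/b-O(1)$ examples. Lists of length $k$ are strictly stronger than sets of size $k$ exactly when $k\geq 2$. If any finite number of final hypotheses is allowed, order gives no advantage.

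## 1. INTRODUCTION

A program that learns from a very long stream of data can afford to keep only a few examples. It may keep them as a set. It may also keep them as a list, appending new examples at the end and striking out old ones. For a store of $k$ examples the difference is at most $\log_2 k!$ bits, whereas a single example can be arbitrarily long. One would therefore expect a few additional examples to make up for the missing order. We show that this expectation is false.

We work in Gold's (1967) model of learning in the limit from positive data. In the *bounded example-memory* model of Lange and Zeugmann (1996), the learner sees its last hypothesis, the current datum, and a set of at most $k$ examples that it has chosen to keep. The earlier models of Osherson *et al.* (1986) and Fulk *et al.* (1994) keep a sequence. Case *et al.* (1999, Section 3.5) compared these approaches. They proved that the model of Fulk *et al.* is stronger, using the fact that its memory function may inspect all past data. They then removed this privilege, so that only the order of the stored examples distinguishes the two models, and left open whether the order matters. To our knowledge the question has remained open.

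Our results can be summarized as follows.

Theorems 1 and 2 give a family of languages that is learnable with four examples in order of arrival, and for which a learner using a set must store $n-O(1)$ of $n$ examples in the worst case. Storing everything does suffice. Thus the lower bound is optimal up to the additive constant.

A learner that may vacillate among several final hypotheses can use them as extra memory states. Theorem 2 also shows that no fixed amount of vacillation replaces order: against a list of length $4b$, a set learner with $b$ final hypotheses still needs a linear store. Theorem 6 marks the limit of this statement, since $k!$ final hypotheses do replace the order of $k$ examples.

Theorem 4 answers the original question for every $k$: order helps if and only if $k\geq2$. Theorems 2 and 4 allow noncomputable learners and any fixed number of anomalies. Theorem 5 extends the case of one final hypothesis to finitely many anomalies, for computable learners and a class of r.e. languages.

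The construction rests on a simple task. Two stored numbers form an interval, and a new number falling into the interval replaces its older end. So the interval is narrowed from the left and from the right in turn, and a list always knows whose turn it is. After an application of Ramsey theory, a set learner can record the turn only in the *size* of its store. The size rises by at most one per step, and this makes it impossible to serve two intervals at once. Most of the work goes into showing that the learner cannot escape by postponing or reordering the data.

Several tools are borrowed. Locking sequences are due to Blum and Blum (1975); for vacillatory learners see Case (1999). Locking a learner on one infinite language and then testing what it has retained is the usual way to prove memory lower bounds in this area (cf. Fulk *et al.*, 1994; Lange and Zeugmann, 1996). The use of Ramsey's theorem to make an algorithm order-invariant goes back to Yao (1981); see also Naor and Stockmeyer (1995). We need the version for ordered graphs. Lemma 6 adapts the familiar minimal-rank argument for synchronizing automata (cf. Volkov, 2008).

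## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\dots\}$, $\lambda$ for the empty sequence, $\diamond$ for concatenation, and $\subset$ for proper inclusion. By $(W_j)_{j\in\mathbb N}$ we denote an acceptable numbering of the r.e. sets (cf. Rogers, 1967). For $a\in\mathbb N$, two sets are *$a$-variants* of each other if their symmetric difference has at most $a$ elements. They are *$*$-variants* if it is finite.

An *ordered graph* is an undirected loopless graph with a linear order on its vertices. A *copy* of one ordered graph in another is an induced subgraph that is isomorphic to it by an order-preserving map. We use the following theorem.

**PROPOSITION 1** (Nešetřil and Rödl, 1977; Abramson and Harrington, 1978). *For every finite ordered graph $H$ and all $n,c\geq1$ there is a finite ordered graph $H'$ with the following property. Whenever the cliques of $H'$ with at most $n$ vertices are colored with $c$ colors, $H'$ contains a copy of $H$ in which the color of such a clique depends only on its size.*

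The cited theorem treats the copies of one fixed ordered graph. Proposition 1 follows by applying it once for each clique size.

### 2.1. Criteria of Success

A *language* is a subset of a fixed recursive domain $\mathcal X$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs; the symbol $\#$ is a pause. A *hypothesis space* is a uniformly r.e. family $(h_q)_{q\in\mathbb N}$ of languages. An *indexed family* is a family of nonempty languages with uniformly decidable membership. After each datum, a learner outputs a hypothesis from $\mathbb N\cup\{?\}$.

**DEFINITION 1** (cf. Gold, 1967; Case, 1999). Let $a\in\mathbb N\cup\{*\}$ and $b\geq1$. A learner *$TxtFex^a_b$-infers* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, all its outputs are defined and almost all of them lie in some set of at most $b$ indices of $a$-variants of $L$.

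We write $TxtEx^a$ for $TxtFex^a_1$. We write $TxtFex^a$ if the set of final hypotheses only has to be finite. The superscript $0$ is omitted.

### 2.2. Sets and Lists as Example Memory

**DEFINITION 2** (cf. Lange and Zeugmann, 1996). A *set learner* is a partial map $M$ which takes a hypothesis $q$, a finite set $S\subseteq\mathcal X$, and a datum $x$, and returns a hypothesis $q'$ and a set $S'\subseteq(S\cup\{x\})\setminus\{\#\}$. It starts from $(?,\emptyset)$ and is applied to the items of a text in turn.

**DEFINITION 3** (cf. Case *et al.*, 1999). A *list learner* is a partial map $M$ which takes a hypothesis $q$, a finite sequence $s$, and a datum $x$, and returns a hypothesis $q'$ and a subsequence $s'$ of $s\diamond x$ without repetitions or pauses. It starts from $(?,\lambda)$.

By $TxtBem^kFex^a_b$ we denote the collection of classes that are $TxtFex^a_b$-inferred, with respect to some hypothesis space, by a computable set learner storing at most $k$ examples. For list learners we write $TxtOrd^kFex^a_b$, and similarly for the other criteria. Clearly, a list learner can simulate a set learner with the same bound.

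The variant described by Case *et al.* can also be read as permitting rearrangement of the list, and as letting the new hypothesis depend on the new list instead of the old one. The list learners of Theorems 1 and 5 never rearrange, and their hypotheses depend only on $q$, $x$, and $s'$. Hence our separations hold under either reading.

## 3. RESULTS

We first recall what is known. The types $TxtBem^kEx$ form a strict hierarchy (Lange and Zeugmann, 1996), which Carlucci *et al.* (2012) continued through the constructive ordinals. Jain *et al.* (2010) restricted how long an example may be kept, and Kleinberg *et al.* (2026) studied example buffers for language generation. Two results are closest to our question. First, one stored example can beat any fixed number of them if the choice of that example may depend on all past data (Case *et al.*, 1999, Theorem 14). Second, if no examples are stored, finitely many auxiliary states add no power (Carlucci *et al.*, 2007; Kötzing and Seidel, 2020). The latter might suggest that the finitely many orderings of a store are useless as well.

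Subsection 3.1 defines the separating families and states the lower bound. Subsections 3.2 through 3.4 prove it. Subsection 3.5 treats short lists, finitely many anomalies, and unbounded vacillation.

### 3.1. The Separating Families

Fix $k\geq2$. The following procedure $R_k$ reads vertices of an ordered graph and maintains a list $s$, initially $\lambda$. On input $x$ it executes the first instruction that applies.

- **(R1)** If $x$ occurs in $s$, or if two entries of $s$ are nonadjacent, keep $s$.
- **(R2)** If some entry of $s$ is not adjacent to $x$, let $y$ be the first such entry and replace $s$ by $(y,x)$.
- **(R3)** If $s$ has fewer than $k$ entries, append $x$.
- **(R4)** Let $v_1<\dots<v_k$ be the entries of $s$. Call the open intervals $(v_{2i-1},v_{2i})$, $1\leq i\leq\lfloor k/2\rfloor$, the *brackets* of $s$. If $x$ lies in a bracket, delete the end of that bracket which comes first in $s$, and append $x$. Otherwise keep $s$.

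The list never has more than $k$ entries. After (R2) has been executed, it contains a nonadjacent pair and never changes again.

Divide $\mathbb N$ effectively into consecutive finite intervals $B_0,B_1,\dots$, called *blocks*. Put a graph on each block, effectively, so that every nonempty finite ordered graph is isomorphic to infinitely many blocks. Our domain is the disjoint union of $\mathbb N$ and $\mathbb N\times\mathbb N$. We call its elements *vertices* and *tags*, respectively.

For a nonempty subset $F$ of a block, let $Out_k(F)$ be the set of lists that $R_k$ can hold after reading a finite sequence whose set of items is exactly $F$. This set is computable from $F$, since there are only finitely many pairs consisting of a list and a set of vertices read so far.

Call a pair $(F^0,F^1)$ of nonempty subsets of one block *separated* if $Out_k(F^0)\cap Out_k(F^1)=\emptyset$. Let $(F^0_d,F^1_d)_{d\in\mathbb N}$ be an effective enumeration of the separated pairs, and let $B_{m(d)}$ be the block of the $d$th pair. For $i\in\{0,1\}$ put

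$$L^i_d=B_0\cup\dots\cup B_{m(d)-1}\ \cup\ F^i_d\ \cup\ (\{d\}\times\mathbb N).$$

Let $\mathcal L_k$ consist of the language $\mathbb N$ and all the languages $L^i_d$. This is an indexed family of pairwise different infinite languages.

**THEOREM 1.** *For all $k\geq2$, $\mathcal L_k\in TxtOrd^kEx$, with $\mathcal L_k$ itself as hypothesis space.*

*Proof.* The learner runs $R_k$ on the vertices of the highest block seen so far. The first vertex $x$ of a higher block restarts the list as $(x)$. Vertices of lower blocks, tags, and pauses leave the list unchanged.

The hypothesis is $\mathbb N$ until a tag with first component $d$ appears. From then on $d$ can be read off the previous hypothesis. The learner outputs $L^1_d$ if its new list belongs to $Out_k(F^1_d)$, and $L^0_d$ otherwise.

On a text for $\mathbb N$ it is always correct. On a text for $L^i_d$, its list belongs to $Out_k(F^i_d)$ at all times after every member of $F^i_d$ has appeared. Since the pair is separated, the learner converges to $L^i_d$. Q.E.D.

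The next theorem is our main result.

**THEOREM 2.** *Let $a\in\mathbb N$ and $b\geq1$. Let $M$ be a set learner, computable or not, that $TxtFex^a_b$-infers $\mathcal L_{4b}$ with respect to some hypothesis space. Then:*

(1) *There is a constant $c$ such that, for every $m$, some sequence of at most $bm+c$ elements of the language $\mathbb N$ makes $M$ store at least $m$ examples.*

(2) *There is a text for $\mathbb N$ on which $\limsup_n s_n/n\geq1/b$, where $s_n$ is the number of examples stored after $n$ data.*

**COROLLARY 3.** *For all $a\in\mathbb N$ and $b\geq 1$, $TxtOrd^{4b}Ex\not\subseteq\bigcup_{K}TxtBem^KFex^a_b$. In particular, $TxtOrd^4Ex\not\subseteq\bigcup_K TxtBem^KEx^a$.*

For $b=1$, assertion (1) is optimal up to the constant $c$. A set learner that stores all data does infer $\mathcal L_4$, since after a tag it can compare the stored part of $B_{m(d)}$ with $F^1_d$. Assertion (2) also excludes finite memory bounds that depend on the text, such as those enforced by an ordinal count-down.

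### 3.2. From a Learner to a Rule

Throughout Subsections 3.2 to 3.4, fix $k\geq2$, $a\in\mathbb N$, $b\geq1$, and a set learner $M$ that $TxtFex^a_b$-infers $\mathcal L_k$. Put $r=\lfloor k/2\rfloor$.

**LEMMA 1.** *There are a nonempty finite sequence $\sigma$ of vertices and a set $Q$ of at most $b$ hypotheses such that the hypothesis of $M$ belongs to $Q$ after $\sigma$ and after every extension of $\sigma$ by vertices.*

*Proof.* Otherwise every nonempty sequence of vertices can be extended so that $M$ outputs a hypothesis outside any prescribed set of at most $b$ hypotheses. Doing this $b+1$ times in a row yields $b+1$ different hypotheses. Now append $0$, repeat the procedure, append $1$, and so on. We obtain a text for $\mathbb N$ on every tail of which $M$ outputs more than $b$ hypotheses, a contradiction. Q.E.D.

Fix such $\sigma$ and $Q$. Let $q_0$ and $O_0$ be the hypothesis and the store of $M$ after $\sigma$. Call a block *fresh* if it lies above all items of $\sigma$.

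A *state* is a triple $z=(q,O,j)$ with $q\in Q$, $O\subseteq O_0$, and $j\in\mathbb N$. We call $j$ its *level*; it will count the stored vertices of a fresh block. A *move* is a pair $(z,g)$ with $0\leq g\leq j$. A *rule* $\rho$ assigns to each move $((q,O,j),g)$ a triple $(q',O',P)$ with $q'\in Q$, $O'\subseteq O$, and $P\subseteq\{1,\dots,j+1\}$. The move then *leads* to the state $(q',O',|P|)$. In particular, a move raises the level by at most one.

Let $V$ be a subset of a fresh block. We say that $M$ *obeys* $\rho$ on $V$ if the following holds for every clique $C=\{c_1<\dots<c_{j+1}\}\subseteq V$ and every move $((q,O,j),g)$, with value $(q',O',P)$ under $\rho$:

$$M\bigl(q,\ O\cup(C\setminus\{c_{g+1}\}),\ c_{g+1}\bigr)=\bigl(q',\ O'\cup\{c_p\mid p\in P\}\bigr),\tag{1}$$

provided the left side is defined and its hypothesis belongs to $Q$.

**LEMMA 2.** *There is a rule $\rho$ such that every finite ordered graph has a copy, inside a fresh block, on which $M$ obeys $\rho$.*

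*Proof.* Color each clique $C$ with $j+1$ vertices in a fresh block by a table. For each move from a state of level $j$, the table lists the triple $(q',O',P)$ satisfying (1), or $(q,\emptyset,\emptyset)$ if the proviso fails. For each $j$ there are finitely many tables, independently of the block.

Let $H_n$ be a finite ordered graph containing copies of all ordered graphs with at most $n$ vertices. The graph $H_n'$ given by Proposition 1 occurs as a fresh block. Hence some fresh block contains a copy of $H_n$ in which, for each $j<n$, all cliques with $j+1$ vertices have the same table. These tables define a partial rule $\rho_n$ on the levels below $n$.

There are countably many moves, each with finitely many possible values. So a subsequence of $(\rho_n)$ converges pointwise to a rule $\rho$. Given an ordered graph $H$ with $m$ vertices, choose $n\geq m$ such that $\rho_n$ agrees with $\rho$ on the levels below $m$. Any copy of $H$ inside the chosen copy of $H_n$ is as required. Q.E.D.

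Fix this rule. We now run it on the rational numbers, where there is always room for another point. A set of $j$ rationals cuts the real line into $j+1$ open intervals. We call them its *gaps* and number them $0,\dots,j$ from the left.

A *history* is a sequence $\eta=x_1,\dots,x_T$ of distinct rationals, called its *points*. It determines states $z_t$ and sets $S_t$ as follows. Let $z_0=(q_0,O_0,0)$ and $S_0=\emptyset$. If $x_t$ lies in gap $g$ of $S_{t-1}$, then at time $t$ the move $(z_{t-1},g)$ is *performed* and $x_t$ is *inserted*. Put $C_t=S_{t-1}\cup\{x_t\}$. Let $z_t$ be the state to which the move leads. Let $S_t$ consist of the points of $C_t$ whose ranks lie in the set $P$ that $\rho$ assigns to the move. The points of $C_t\setminus S_t$ are *dropped* at time $t$.

Let $\Gamma_\eta$ be the ordered graph on the points of $\eta$ in which two points are adjacent iff they lie in a common $C_t$. A dropped point never returns. Therefore:

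**(A)** Every neighbor of a point dropped at time $t$ has been inserted by time $t$.

Every $C_t$ is a clique of $\Gamma_\eta$. Thus Lemma 1 and induction on $t$ give:

**(B)** Identify $\Gamma_\eta$ with a copy on which $M$ obeys $\rho$, and let $z_T=(q,O,j)$. Then after $\sigma\diamond\eta$ the learner $M$ has hypothesis $q$ and store $O\cup S_T$.

Call $\eta$ *long* if it has at least $k$ points and more than $a$ of its points are dropped. A *witness* for $\eta$ is a finite run of $R_k$ on $\Gamma_\eta$ that reads every point at least once and ends with a list whose entries all belong to $S_T$. The run may read the points in any order and with any repetitions.

**LEMMA 3.** *Every long history has a witness.*

*Proof.* Suppose $\eta$ is long and has none. For every dropped point $x$ add a duplicate $x'$ immediately above $x$, and put $x'=x$ for $x\in S_T$. Take as edges the pairs $xy$ and $x'y'$, for all edges $xy$ of $\Gamma_\eta$. The resulting ordered graph is the union of two copies of $\Gamma_\eta$, whose vertex sets $F^0$ and $F^1$ meet in $S_T$. By Lemma 2 we may regard it as part of a fresh block, with $M$ obeying $\rho$ on it.

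A list in $Out_k(F^0)\cap Out_k(F^1)$ would have all its entries in $S_T$, and so would come from a witness. Hence $(F^0,F^1)$ is separated. Let it be the $d$th pair.

Let $\eta'=x'_1,\dots,x'_T$. By (B), $M$ has the same hypothesis and store after $\sigma\diamond\eta$ as after $\sigma\diamond\eta'$. Continue both sequences by one and the same enumeration of $B_0\cup\dots\cup B_{m(d)-1}\cup(\{d\}\times\mathbb N)$. Since the block is fresh, this gives texts for $L^0_d$ and $L^1_d$, on which $M$ eventually outputs the same hypotheses. So some language is an $a$-variant of both. But $L^0_d$ and $L^1_d$ differ in more than $2a$ elements. Q.E.D.

### 3.3. Properties of Witnesses

Consider a witness for a long history. Since $S_T$ is a clique, (R2) is never executed. Thus every list of the run is a clique, and from some moment on every list is *full*, that is, has $k$ entries. From then on the $i$th bracket can only shrink. Its left and right ends are replaced alternately, because a new end is appended to the list.

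Choose a real number $\xi_i$ in the $i$th bracket of the final list, $1\leq i\leq r$. We call $\xi_1,\dots,\xi_r$ the *markers* of the witness.

**LEMMA 4.** *Every witness for a long history has the following properties.*

(1) *For every point $y$, the run contains a full list whose brackets do not contain $y$ and whose entries are all equal or adjacent to $y$. In particular, no marker is a point.*

(2) *For every marker $\xi$ and every time $t$, the gap of $S_t$ containing $\xi$ contains none of $x_1,\dots,x_t$.*

*Proof.* (1) Consider the first reading of $y$. If the list is not yet full, then $y$ is appended, and the first full list is as required. Otherwise $y$ is adjacent to all entries and (R4) is executed. The resulting list is as required. As brackets only shrink, the final brackets contain no points.

(2) It suffices to show that the nearest of $x_1,\dots,x_t$ on either side of $\xi$, if there is one, belongs to $S_t$. By symmetry let $y$ be the nearest on the left, and suppose it has been dropped by time $t$.

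Take the list given by (1), and let $u$ be the left end of its bracket around $\xi$. Then $y\leq u<\xi$, and $u$ has been inserted by time $t$, by (A). Hence $u=y$. Since $y\notin S_T$, the run later replaces $y$ by a neighbor $x$ of $y$ with $y<x<\xi$. By (A), $x$ too has been inserted by time $t$. This contradicts the choice of $y$. Q.E.D.

The *position* of a marker at time $t$ is the number of the gap of $S_t$ containing it. We show next that positions can be traced backwards from the moves alone.

Let a move $\mu$ be performed at time $t$. If gap $p$ of $S_t$ is also a gap of $C_t$, then it lies inside a unique gap of $S_{t-1}$, whose number we call $\varphi_\mu(p)$. Otherwise $\varphi_\mu(p)$ is undefined. The partial map $\varphi_\mu$ is nondecreasing and depends only on $\mu$. When $\varphi_\mu(p)$ is defined, $\mu$ and $p$ also determine on which side of $x_t$ the gap $p$ lies.

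A *word* is a finite sequence of moves, each starting in the state to which its predecessor leads. It is *closed* if it ends in the state in which it starts. Every word starting in the last state of a history is performed by some extension of that history. For $u=\mu_1\cdots\mu_n$ put $\varphi_u=\varphi_{\mu_1}\circ\dots\circ\varphi_{\mu_n}$. The definition and Lemma 4(2) give, respectively:

**(C)** If $u$ is performed in a history and $\varphi_u(p)$ is defined, then gap $p$ after $u$ is contained in gap $\varphi_u(p)$ before $u$.

**(D)** If a marker has position $p$ after $u$, then $\varphi_u(p)$ is defined and is its position before $u$.

The next lemma says that a witness cannot follow a cycle which inserts only one point per round into a bracket. Such a cycle always narrows the bracket from the same side.

**LEMMA 5.** *Let $w$ be a nonempty closed word that visits only levels at most $K$ and whose first move inserts into gap $\alpha$. Put $n=(K+1)(2K+1)$. There is no long history in which $w^n$ is performed and which has a witness with a marker $\xi$ and a bracket $I\ni\xi$, occurring in the run, such that:*

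(i) *both ends of $I$ are inserted before $w^n$;*

(ii) *in each of the $n$ copies of $w$, all moves but the first insert their points outside $I$;*

(iii) *$\xi$ has position $\alpha$ after $w^n$.*

*Proof.* Suppose there is. By (i) and Lemma 4(2), the gap containing $\xi$ lies inside $I$ at the start of $w^n$ and throughout it.

CLAIM 1. *The marker $\xi$ has position $\alpha$ at the start of every copy of $w$.*

Let $p_\ell$ be its position after $\ell$ copies. Then $p_n=\alpha$, and $p_{\ell-1}=\varphi_w(p_\ell)$ by (D). Since $\varphi_w$ is nondecreasing, the sequence $p_0,\dots,p_n$ is monotone. Its values lie in $\{0,\dots,K\}$, so $p_{\ell-1}=p_\ell=p$ for some $\ell$ and $p$.

Suppose $p\neq\alpha$. Then, by (ii), no move of the $\ell$th copy inserts into the gap of $\xi$. When a move inserts into another gap, the new position of $\xi$ is determined by the move and the old position. Hence all later copies repeat the positions of the $\ell$th copy, and $p_n=p$, a contradiction. So $\varphi_w(\alpha)=\alpha$, and the claim follows from $p_n=\alpha$. ∎

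Let $y_\ell$ be the point inserted by the first move of the $\ell$th copy. By Claim 1 it falls into the gap of $\xi$, and hence into $I$. By (D), the position of $\xi$ just after this move is the same in every copy. So all the $y_\ell$ lie on the same side of $\xi$, say on the left; the other case is symmetric. Lemma 4(2) now gives

$$y_1<y_2<\dots<y_n<\xi.$$

Together with (ii), it also shows that no other point inserted by the end of $w^n$ lies in $[y_1,\xi)$.

CLAIM 2. *At least $K+1$ of the $y_\ell$ are dropped during $w^n$ and occur in the run as the left end of a bracket around $\xi$.*

Divide $y_1,\dots,y_n$ into $2K+1$ groups of $K+1$ consecutive points. Let $t$ be the time at which the last member of a group is inserted. As $|S_t|\leq K$, some member $y$ has been dropped by time $t$. By Lemma 4(1) and (A), some bracket around $\xi$ has a left end in $[y,\xi)$ that has been inserted by time $t$. This end belongs to the group. Thus at least $2K+1$ of the $y_\ell$ occur as left ends, and at most $K$ of them are still stored after $w^n$. ∎

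Let $y$ be one of the points of Claim 2. Since $y\in I$, it becomes a left end through (R4), after the run has held the bracket $I$. Since $y\notin S_T$, it is replaced later. By alternation, the right end is replaced in between, say by $x$. Then $x$ is adjacent to $y$, $x\in I$, and $x>\xi$.

The points inserted into $I$ during $w^n$ lie to the left of $\xi$, so $x$ is not inserted during $w^n$. But $x$ and $y$ lie in a common $C_t$, and this time $t$ falls within $w^n$. Therefore $x$ is stored at the start of $w^n$. Different points $y$ give different points $x$, because the right end decreases with each replacement. So $K+1$ points are stored at the start of $w^n$, a contradiction. Q.E.D.

### 3.4. The Lower Bound

Lemma 3 provides witnesses, but their markers may depend on the whole history. To apply Lemma 5, we need gap numbers that depend only on the state.

**LEMMA 6.** *Let $\eta_0$ be a long history with last state $z^*$. Suppose that the set $Z$ of states reachable from $z^*$ is finite and that $z^*$ is reachable from each of them. Then there are gap numbers $\alpha_1(z),\dots,\alpha_r(z)$, for $z\in Z$, with the following property.*

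*For every word $v$ from $z^*$ to a state $z$, there are an extension of $\eta_0$ in which $v$ is performed at some time after $\eta_0$, a witness for this extension, and a list of this witness with brackets $I_1,\dots,I_r$, such that for each $i$:*

(1) *both ends of $I_i$ are points of $\eta_0$;*

(2) *every move of the form $(z',\alpha_i(z'))$ in $v$ inserts its point into $I_i$;*

(3) *the marker $\xi_i$ has position $\alpha_i(z)$ after $v$.*

*Proof.* Let $u$ be a nonempty closed word at $z^*$. Consider all extensions of $\eta_0$, all occurrences of $u$ in them after $\eta_0$, and all their witnesses. Let $D(u)$ be the set of the resulting $r$-tuples of marker positions just before $u$. This set is finite, and it is nonempty by Lemma 3. Choose a nonempty closed word $e$ at $z^*$ for which $|D(e)|$ is least.

Let $w$ be any closed word at $z^*$, and let $\varphi_{ew}$ act on tuples coordinatewise. Looking at the first and at the second $e$ in $ewe$, and using (D), we get

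$$D(ewe)\subseteq D(e)\qquad\text{and}\qquad D(ewe)\subseteq\varphi_{ew}(D(e)).$$

By minimality $D(ewe)=D(e)$. Hence $\varphi_{ew}$ is defined on all of $D(e)$ and permutes it. For each $i$, it therefore maps the finite set of $i$th coordinates onto itself. Being nondecreasing, it fixes each of them. So

$$\varphi_{ew}\text{ is the identity on }D(e),\text{ for every closed word }w\text{ at }z^*.\tag{2}$$

Fix $(\beta_1,\dots,\beta_r)\in D(e)$. For each $z\in Z$ fix a word $u_z$ from $z$ to $z^*$, and put $\alpha_i(z)=\varphi_{u_z}(\beta_i)$. For every word $v'$ from $z^*$ to a state $z'$, equation (2) with $w=v'u_{z'}$ shows that $\alpha_i(z')$ is defined and that

$$\varphi_{ev'}(\alpha_i(z'))=\beta_i.\tag{3}$$

Now let $v$ lead from $z^*$ to $z$, and put $w=vu_z$. Since $D(ewe)=D(e)$, some extension of $\eta_0$ performs $ewe$ and has a witness whose markers are at positions $\beta_1,\dots,\beta_r$ before the first $e$. Their positions before the second $e$ form a tuple in $D(e)$. By (D) and (2), this tuple is again $(\beta_1,\dots,\beta_r)$. Tracing it back through $u_z$ gives assertion (3).

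Apply Lemma 4(1) to a point dropped in $\eta_0$. By (A), the brackets $I_1,\dots,I_r$ of the resulting list satisfy assertion (1).

Before the first $e$, gap $\beta_i$ contains $\xi_i$ but, by Lemma 4(2), neither end of $I_i$. So it lies inside $I_i$. If a prefix $v'$ of $v$ ends in $z'$, then by (C) and equation (3), gap $\alpha_i(z')$ after $ev'$ lies inside $I_i$ as well. This gives assertion (2). Q.E.D.

It remains to find a cycle that serves some bracket exactly once. This is where we use that a store grows by at most one example per step.

**LEMMA 7.** *Let the letters $1,\dots,r$ act as total maps on a finite nonempty set $Z$ of states. Let each state have an integer level, and suppose that no letter raises the level by more than one. If no closed walk uses any letter exactly once, then some two consecutive levels together contain at least $r+1$ states.*

*Proof.* We use induction on $r$. The case $r=0$ is trivial.

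For $r\geq1$, call a minimal nonempty subset of $Z$ that is closed under the letters $1,\dots,r-1$ a *component*. Within a component, every state can be reached from every other by these letters. Choose a component $Y$ whose highest level is as low as possible.

By induction, some levels $m$ and $m+1$ contain at least $r$ states of $Y$. If $m$ is below the lowest level of $Y$, we replace it by $m+1$. So we may assume that $m$ lies between the lowest and the highest level of $Y$, inclusively.

Apply the letter $r$ to a lowest state of $Y$. This gives a state $z$ of level at most $m+1$. Let $X$ be the set of states reachable from $z$ by the letters $1,\dots,r-1$. Then $X\cap Y=\emptyset$, since otherwise some closed walk would use $r$ exactly once.

The set $X$ contains a component. By the choice of $Y$, it thus contains a state of level at least $m$. On a walk within $X$ from $z$ to that state, the first state of level at least $m$ has level $m$ or $m+1$. It lies outside $Y$, so these two levels contain at least $r+1$ states. Q.E.D.

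*Proof of Theorem 2.* Now $k=4b$ and $r=2b$. Choose a history $\eta_1$ whose last state $(q,O,j)$ has $|O|$ as small as possible. Let $Z_1$ be the set of states reachable from it. They all have the second component $O$. Hence $Z_1$ has at most $b$ states on each level.

CLAIM. *$Z_1$ is infinite.*

Suppose not, and let $K$ bound its levels. Extend $\eta_1$ until it enters a minimal nonempty set $Z\subseteq Z_1$ that is closed under all moves. Extend it further to a long history $\eta_0$, which is possible because the levels are bounded. Then Lemma 6 applies.

Let the letter $i$ act on $z\in Z$ by the move $(z,\alpha_i(z))$. Two consecutive levels contain at most $2b=r$ states. By Lemma 7, some closed walk uses some letter $i$ exactly once. Starting the walk at this letter, we obtain a closed word $w$ at a state $z$. Its first move is $(z,\alpha_i(z))$, and each of its other moves has the form $(z',\alpha_{i'}(z'))$ with $i'\neq i$.

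Let $u$ lead from $z^*$ to $z$, let $n=(K+1)(2K+1)$, and apply Lemma 6 to $v=uw^n$. The brackets $I_1,\dots,I_r$ belong to one list and so are pairwise disjoint. Hence $\xi_i$ and $I_i$ satisfy (i), (ii), and (iii) of Lemma 5 with $\alpha=\alpha_i(z)$. This contradiction proves the claim. ∎

Thus the levels in $Z_1$ are unbounded. Given $m$, take a shortest word from the last state of $\eta_1$ to a state of level at least $m$. Its moves start in pairwise different states of level below $m$, so it has at most $bm$ moves. By Lemma 2 and (B), some extension of $\sigma$ by at most $|\eta_1|+bm$ vertices makes $M$ store at least $m$ examples. This proves assertion (1), with $c=|\sigma|+|\eta_1|$.

Every extension of $\sigma$ by vertices can take the place of $\sigma$ in Lemma 1. So, for every $\varepsilon>0$, each such extension has a further extension, of some length $N$, after which $M$ stores at least $(1/b-\varepsilon)N$ examples. Apply this with $\varepsilon=2^{-\ell}$ and then append the vertex $\ell$, for $\ell=0,1,2,\dots$ in turn. The resulting text proves assertion (2). Q.E.D.

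### 3.5. Further Comparisons

If the set learner is given no more room than the list learner, one bracket is enough.

**THEOREM 4.** *For all $k\geq2$ and $a\in\mathbb N$, no set learner storing at most $k$ examples $TxtEx^a$-infers $\mathcal L_k$. Consequently, $TxtBem^kEx\subset TxtOrd^kEx$ if and only if $k\geq2$.*

*Proof.* Suppose $M$ is such a learner, and take its rule, with $b=1$. By Lemma 2 and (B), the last state $(q,O,j)$ of every history satisfies $|O|+j\leq k$. So every history with more than $k+a$ points is long. By Lemma 3 it has a witness, whose final list has $k$ entries in $S_T$. Hence it ends in the state $z=(q_0,\emptyset,k)$.

Take such a history $\eta_0$. The single move $(z,1)$ is a closed word. Perform it $(k+1)(2k+1)$ times after $\eta_0$, and take a witness for the resulting history. Its final list consists of all of $S_T$, so $\xi_1$ has position $1$ at the end. Lemma 4(1), applied to a point dropped in $\eta_0$, gives a bracket around $\xi_1$ whose ends are points of $\eta_0$. This contradicts Lemma 5, in which condition (ii) is vacuous.

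The second assertion follows from Theorem 1 and the fact that lists and sets coincide for $k\leq1$. Q.E.D.

The two languages compared in Lemma 3 are finite variants of one another. To handle finitely many anomalies we add a standard self-reference argument, of the kind used by Case *et al.* (1999, Theorem 8). Here the learner must be computable.

**THEOREM 5.** *For each $k\geq2$ there is a class $\mathcal L^*_k\in TxtOrd^kEx\setminus TxtBem^kEx^*$ of infinite r.e. languages. Moreover, every computable set learner that $TxtEx^*$-infers $\mathcal L^*_4$ satisfies both assertions of Theorem 2 with $b=1$.*

*Proof.* Let $d$ now range over an effective numbering of the quadruples $(F^0,F^1,j_0,j_1)$, where $(F^0,F^1)$ is a separated pair in a block $B_m$ and $j_0,j_1\in\mathbb N$. Put

$$L^i_d=B_0\cup\dots\cup B_{m-1}\cup F^i\cup(\{d\}\times W_{j_i}).$$

Let $\mathcal L^*_k$ consist of $\mathbb N$ and those $L^i_d$ for which $W_{j_i}$ is infinite. The learner of Theorem 1 infers this class, using $\mathbb N$ and all the $L^i_d$ as hypothesis space.

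The proofs of Theorems 2 and 4 use the languages other than $\mathbb N$ only in Lemma 3. It therefore suffices to prove that lemma for a computable set learner $M$ that $TxtEx^*$-infers $\mathcal L^*_k$. We take $a=0$ in the definition of a long history.

Suppose a long history has no witness. As before, we obtain a separated pair $(F^0,F^1)$ in a block $B_m$. Appending the lower blocks to $\sigma\diamond\eta$ and $\sigma\diamond\eta'$, we also obtain sequences $\tau^0$ and $\tau^1$ after which $M$ has the same hypothesis and store, where $\tau^i$ lists $B_0\cup\dots\cup B_{m-1}\cup F^i$.

By the double recursion theorem (cf. Rogers, 1967), there are $j_0,j_1$, and with them the number $d$ of $(F^0,F^1,j_0,j_1)$, such that $W_{j_0}$ and $W_{j_1}$ are enumerated in the following stages. At the start of Stage $s$, both consist of the same finite set $A_s$, and a sequence $\pi_s$ lists $\{d\}\times A_s$. Initially $A_0=\emptyset$ and $\pi_0=\lambda$.

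*Stage $s$.* Enumerate the even numbers into $W_{j_0}$ and the odd numbers into $W_{j_1}$. In parallel, search for an extension $\pi$ of $\pi_s$ over $\{d\}\times\mathbb N$ such that the hypotheses of $M$ after $\tau^0\diamond\pi_s$ and after $\tau^0\diamond\pi$ are defined and different. If one is found, stop enumerating. Let $A_{s+1}$ consist of $s$, all numbers enumerated so far, and the second components of the items of $\pi$. Enumerate $A_{s+1}$ into both sets, extend $\pi$ to a listing $\pi_{s+1}$ of $\{d\}\times A_{s+1}$, and go to Stage $s+1$.

*Case 1. Every stage ends.* Then $W_{j_0}=\mathbb N$, and $M$ changes its hypothesis infinitely often on a text for $L^0_d\in\mathcal L^*_k$.

*Case 2. Stage $s$ never ends.* Then $L^0_d$ and $L^1_d$ both belong to $\mathcal L^*_k$, and their symmetric difference is infinite. Continue $\tau^i\diamond\pi_s$ by tags to a text for $L^i_d$. On these two texts $M$ is defined everywhere and converges to the same hypothesis. So it fails on one of them.

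In both cases we have a contradiction. Q.E.D.

Finally, the length of the list in Corollary 3 has to grow with $b$.

**THEOREM 6.** *For all $k\in\mathbb N$, $a\in\mathbb N\cup\{*\}$, and $b\geq1$, we have $TxtOrd^kFex^a_b\subseteq TxtBem^kFex^a_{b\cdot k!}$. Moreover, $TxtOrd^kFex^a=TxtBem^kFex^a$.*

*Proof.* Suppose the list learner has hypothesis $q$ and list $s$. The set learner stores the entries of $s$ and outputs a code of the pair $(q,p)$. Here $p\in\{1,\dots,k!\}$ is the lexicographic rank of $s$ among the arrangements of its entries. The code denotes the same language as $q$, or any fixed language if $q={?}$. The set learner can recover $q$ and $s$, and so can continue the simulation. Each final hypothesis of the list learner gives rise to at most $k!$ final hypotheses. Q.E.D.

Theorems 1, 2, and 6 together show that

$$\mathcal L_{4b}\in TxtBem^{4b}Fex_{(4b)!}\setminus\bigcup_K TxtBem^KFex_b.$$

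So the number of final hypotheses yields an infinite hierarchy that additional stored examples cannot collapse, even for indexed families and indexed hypothesis spaces. In that setting vacillation is of no use to learners with access to all data (Case *et al.*, 1999, Lemma 1).

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

The order of the stored examples is a resource of its own. It increases learning power as soon as there are two examples to order. With four examples, a learner deprived of the order may have to keep essentially all the data. Results on bounded example memory should therefore say which kind of store they assume.

Two quantitative questions remain. First, for $k=2$ and $k=3$ we have shown only that $k$ unordered examples do not suffice. We do not know whether some larger constant does. Our linear bound needs two disjoint brackets, and hence four entries.

Second, let $b(k)$ be the least $b$ with $TxtOrd^kEx\subseteq\bigcup_K TxtBem^KFex_b$. Corollary 3 and Theorem 6 give $\lfloor k/4\rfloor<b(k)\leq k!$. It would be interesting to know whether $b(k)$ grows polynomially.
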